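# Covariate geometry and uniform estimation in a zero-inflated Poisson regression single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract** Spline theory for the zero-inflated Poisson (ZIP) single-index model assumes that the density of the index is bounded away from zero for all directions near the true one. We ask which covariate distributions have this property, and whether the model avoids the curse of dimensionality in the supremum norm. Let the index covariates range over a convex body in $\mathbf R^d$, $d\ge2$. No distribution with a bounded density has the property. Every body carries a possibly singular distribution that has it if $d\le3$, and no smooth body does if $d\ge4$. We then study the minimax uniform risk for the log Poisson mean, assuming a Hölder link of order $r$, a known distribution of the index covariates, and bounded linear covariates independent of them. Under the best distribution the risk is of order $(\log n/n)^{r/(2r+\kappa)}$, where $\kappa=1$ for polytopes and for all bodies with $d\le3$, and $\kappa=(d-1)/2$ for smooth bodies with $d\ge4$. No body is worse. Under a density bounded above and below, $\kappa=(d+1)/2$ for smooth bodies and, up to the logarithm, $\kappa=d$ for polytopes.

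**Keywords** Convex body · Minimax rate · Optimal design · Single-index model · Zero-inflated Poisson regression

## 1 Introduction

Counts with more zeros than a Poisson law allows are commonly described by the ZIP distribution,
$$\Pr(Y=l)=\pi I_{\{l=0\}}+(1-\pi)e^{-\lambda}\lambda^l/l!,\qquad l=0,1,\dots.$$
Lambert (1992) let $\pi$ and $\lambda$ depend on covariates through linear predictors. Lu and Li (2016) added to $\log\lambda$ an unknown function of an index $\zeta^Tz$, $z\in\mathbf R^d$, so as to allow non-linear effects without the curse of dimensionality. Their Theorem 1 gives the univariate $L_2$ rate and deduces uniform consistency. It relies on their condition C3, under which the density of $\zeta^Tz$ is bounded away from zero on a bounded supporting interval for every $\zeta$ near the truth.

For a single covariate such a condition is harmless. For an index it constrains infinitely many projections of one distribution at once. This raises two questions. Which distributions of $z$ satisfy it? And if that distribution could be chosen freely, could the Poisson mean be estimated over the whole covariate region at the univariate rate?

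Earlier work mostly stays away from the ends of the index range. Härdle et al. (1993) trim them. Wang and Yang (2009) transform the index to offset the decay of its density for covariates on a ball. Gaïffas and Lecué (2007) weight the loss by the covariate distribution. Goldenshluger and Lepski (2009) and Lepski and Serdyukova (2014) obtain univariate rates on a set lying strictly inside the region of observation. Gaïffas (2005) treats a single covariate whose density vanishes at a point.

The closest results concern noiseless recovery of ridge functions, that is, functions of one linear form. Mayer et al. (2015) hid a bump in a small cap of the ball, and showed that the best uniform error from $n$ function values lies between the orders $n^{-2r/(d-1)}$ and $n^{-r/d}$. Doerr and Mayer (2021) studied the cube in high dimension. Measures with uniform projections go back to Archimedes' theorem on the sphere and are used in plank problems (Gardner 1988). Bezdek and Litvak (2016) used disjoint caps as an obstruction in a related packing problem.

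Our lower bounds for the main rates use the caps of Mayer et al. (2015). The principal new step is a set of matching upper bounds, for noisy data and an unknown direction, that hold up to the boundary. The effective dimension $\kappa$ in the rate $(\log n/n)^{r/(2r+\kappa)}$ turns out to be as follows.

| Covariate region | Density bounded above and below | Best distribution |
|---|---|---|
| Polytope | $d$ (up to the logarithm) | $1$ |
| $C^2$ boundary | $(d+1)/2$ | $\max\{1,(d-1)/2\}$ |

Thus, for $d\ge4$, the cube is worse than the ball under uniform covariates and better under well-chosen ones.

Section 2 describes the model, the estimator and the optimal covariate distributions. Section 3 states the results. All proofs are in the Appendix.

## 2 Model and method

### 2.1 Model and uniform risk

Let $K\subset\mathbf R^d$, $d\ge2$, be a convex body, that is, a compact convex set with interior points. After a translation and a change of scale,
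$$B(0,\rho_0)\subset K\subset B(0,1)\tag{1}$$
for some $\rho_0>0$, where $B(z,t)$ is the closed ball with centre $z$ and radius $t$. Let $S$ be the unit sphere.

The vector $z$ has a law $\mu$ on $K$, called the *design*. The vector $x=(1,x_1,\dots,x_{p-1})^T$ is independent of $z$. It has a fixed law $Q$ with compact support $\mathcal X$, and $E(xx^T)$ is nonsingular. Given $w=(x^T,z^T)^T$, the count $Y$ is ZIP with
$$\operatorname{logit}\pi(w)=w^T\alpha,\qquad \log\lambda(w)=\eta(w)=x^T\beta+\psi(\zeta^Tz).\tag{2}$$

Fix $r>0$ and $L>0$, and put $k=\lceil r\rceil$. Let $\Psi$ consist of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,k-1$ are bounded by $L$, and whose $(k-1)$th derivative is Hölder with exponent $r-k+1$ and constant $L$. The parameter $\tau=(\alpha,\beta,\zeta,\psi)$ ranges over
$$\mathcal T=\{\|\alpha\|\le L,\ \|\beta\|\le L,\ \zeta\in S,\ \psi\in\Psi\}.$$
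This set is compact when $\Psi$ carries the supremum norm. For $n$ independent observations define
$$R_n(\mu)=\inf_{\hat\eta}\sup_{\tau\in\mathcal T}E_\tau\sup_{w\in\mathcal X\times K}|\hat\eta(w)-\eta(w)|,\qquad R_n^*(K)=\inf_\mu R_n(\mu).$$
The estimator may use $\mu$. Since the target is $\eta$, no centring or sign convention is needed.

For $u\in\mathbf R^d$ put $\gamma_u(z)=\max_{z'\in K}u^Tz'-u^Tz$. For $u\in S$, the *cap* of depth $\delta$ is
$$C(u,\delta)=\{z\in K:\gamma_u(z)\le\delta\},$$
and $z_u$ denotes a point of $C(u,0)$, which is unique for almost every $u$. For a two-dimensional subspace $E$, let $P$ and $\mu_E$ be the orthogonal projections of $K$ and $\mu$ on $E$. We write $|\cdot|$ for the length, area or volume of a set in its own dimension.

### 2.2 Algorithm

The difference of two candidates for $\psi(\zeta^Tz)$ has the form $a(u^Tz)+b(v^Tz)$. The alternating sum of such a function vanishes over the vertices of a parallelogram whose sides are orthogonal to $u$ and $v$. This is the classical closed-path identity for ridge functions (Pinkus 2015). We use it to replace the value at a point by averages over well-populated sets.

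Fix $0<h\le1/(2k)$ and put $c_j=(-1)^{j-1}\binom kj$.

**Step 1.** Given $(z_0,u,v)\in K\times S\times S$, choose a plane $E$ containing $u$ and $v$, and let $y_0$ be the projection of $z_0$. For $i=1,\dots,k$ put $y_i=(1-ih)y_0$. Let $U_i$ and $V_i$ be uniform on the chords of $P$ through $y_i$ that are orthogonal to $u$ and to $v$, respectively. Let $T$ be uniform on $E\cap B(0,\rho_0/2)$. Take these variables independent, and set
$$q_{i1}=\frac{y_i+U_i}2,\qquad q_{i2}=\frac{y_i+V_i}2,\qquad q_{i3}=\frac{U_i+V_i}2.$$
With $\nu_{ijl}$ the law of $(1-jh)q_{il}+jhT$, define the signed measure
$$\nu=\sum_{i,j=1}^kc_ic_j(\nu_{ij1}+\nu_{ij2}-\nu_{ij3}).\tag{3}$$
Let $\varphi(z)$ be $d\nu/d\mu_E$ evaluated at the projection of $z$. This derivative exists under condition (B) of Sect. 3.

**Step 2.** Let $\Phi$ be the set of functions $\varphi$ obtained as $(z_0,u,v)$ runs through a smallest $h^{\max(r,1)}$-net of $K\times S\times S$.

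**Step 3.** Put $m_l(w;\tau)=\Pr_\tau(Y=l\mid w)$. Let $\hat\tau$ minimize over $\mathcal T$ the criterion
$$\max_{l,M,\varphi}\left|\frac1n\sum_{i=1}^n\Big\{M(w_i)\varphi(z_i)I_{\{Y_i=l\}}-\int M(x_i,z)\varphi(z)m_l(x_i,z;\tau)\,d\mu(z)\Big\}\right|.\tag{4}$$
Here $l\in\{1,2\}$, $\varphi\in\Phi$, and $M$ runs through the monomials in $w$ of degree at most $J$. The integer $J$ depends only on $K,r,L,Q$ and is fixed in Sect. A.9. The estimator $\hat\eta$ is (2) evaluated at $\hat\tau$.

Step 3 is a minimum distance method in the spirit of Yatracos (1985). It serves to establish rates, and we make no claim about its computational cost.

### 2.3 Comments on selection of the design

Let $g_\delta(z)$ be the largest value of $1/|C(u,\delta)|$ among caps of depth $\delta$ that contain $z$, and zero if there is none. For $h\ge0$ let $\mathcal D_h=\{2^{-j}:j\ge0,\ 2^{-j}\ge\rho_0h/2\}$. The first design is
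$$\mu_h(dz)\ \propto\ \sum_{\delta\in\mathcal D_h}\delta\,g_\delta(z)\,dz.\tag{5}$$
It favours points that lie in caps of small volume.

For $d=3$ our bound for (5) loses a logarithm, so we use a design on $\partial K$ instead. Let $\sigma$ be surface area on $\partial K$. Let $G$ be the Gauss curvature measure, the image of area on $S$ under $u\mapsto z_u$. For $z\in\partial K$ put $G^*(z)=\sup_{t>0}G(B(z,t))/t^2$, and let $\rho(z)$ be the largest radius of a ball in $K$ that contains $z$. The second design is
$$\mu_\partial(dz)\ \propto\ \{G^*(z)/\rho(z)\}^{1/3}\,\sigma(dz).\tag{6}$$
On a ball this is the uniform law on the sphere.

## 3 Asymptotic results

Write $\varepsilon_n(\kappa)=(\log n/n)^{r/(2r+\kappa)}$. The constants in $\lesssim$ and $\asymp$ depend only on $K,r,L,Q$, unless stated otherwise. Statements about rates are for large $n$.

Call $u\in S$ *round* if the supporting hyperplane with outer normal $u$ touches a ball of positive radius contained in $K$. Call $K$ *curved* if its round directions have positive measure. If $\partial K$ is $C^2$, every direction is round.

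For $y$ in the interior of a planar projection $P$, let $s(y)$ be the length of the shortest chord of $P$ through $y$. We consider two conditions on the design.

**(A)** *(At a direction $u$, with constant $c>0$.)* $\mu(u^Tz\in I)\ge c|I|$ for every interval $I\subset u^TK$.

**(B)** *(With parameters $h\ge0$ and $W\ge1$.)* For every plane $E$, $\mu_E(dy)\ge dy/\{Ws(y)\}$ on the interior of $(1-h/2)P$.

**Remark 1** If $K$ is the convex hull of the support of $\mu$, condition C3 of Lu and Li (2016) implies (A) on an open set of directions. Condition (A) is slightly weaker, as it lets the law of the index have a singular part. Condition (B) asks that the mass be spread along each chord. Integration along chords shows that (B) with $h=0$ implies (A) in every direction, with $c=1/W$.

**Theorem 1** (The index density condition)

(a) *If $\mu$ has a bounded Lebesgue density, then (A) fails at almost every direction.*

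(b) *If $d\le3$, some design satisfies (A) at every direction with $c=1/\{2b(K)\}$, where $b(K)$ is the mean width of $K$ as a subset of $\mathbf R^3$. The factor $2$ cannot be replaced by a smaller universal constant. In every dimension, a polytope carries an absolutely continuous design that satisfies (A) at every direction with a common constant.*

(c) *If $d\ge4$, every design violates (A) at almost every round direction. The same holds for $d=3$ if $\mu(\partial K)=0$.*

**Theorem 2** (Uniform convergence) *Suppose that $1/n\le h\le1/(2k)$ and that $\mu$ satisfies (B) with parameters $h$ and $W$. Then the estimator of Sect. 2.2 satisfies*
$$\sup_{\tau\in\mathcal T}E_\tau\|\hat\eta-\eta\|_\infty\lesssim h^r+\Big(\frac{W\log n}{nh}\Big)^{1/2}.$$

**Theorem 3** (Rate under the best design)

(a) *For every convex body,*
$$\varepsilon_n(1)\lesssim R_n^*(K)\lesssim\varepsilon_n\big(\max\{1,(d-1)/2\}\big).$$

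(b) *If $d\le3$ or $K$ is a polytope, then $R_n^*(K)\asymp\varepsilon_n(1)$. A design depending only on $K$ attains this rate.*

(c) *If $d\ge4$ and $K$ is curved, then $R_n^*(K)\asymp\varepsilon_n((d-1)/2)$.*

**Remark 2** The loss in (c) is not caused only by estimating the direction. The proof shows that for every design and every large $n$ there is a direction $\zeta$ for which the endpoint value of $\psi$ has minimax risk $\gtrsim n^{-r/\{2r+(d-1)/2\}}$, even when $\alpha$, $\beta$ and $\zeta$ are known.

On the unit ball with $d\ge3$, the uniform law on the sphere is rate optimal. Indeed, its planar projections have density proportional to $(1-\|y\|^2)^{(d-4)/2}$, while $s(y)=2(1-\|y\|^2)^{1/2}$. Hence (B) holds with $W\asymp h^{-(d-3)/2}$.

**Theorem 4** (Rate under ordinary covariates) *Let $\mu$ have a density bounded above and away from zero on $K$, and allow constants to depend on these bounds.*

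(a) *If $\partial K$ is $C^2$, then $R_n(\mu)\asymp\varepsilon_n((d+1)/2)$.*

(b) *If $K$ is a polytope, then $n^{-r/(2r+d)}\lesssim R_n(\mu)\lesssim\varepsilon_n(d)$. If $\zeta^Tz$ is maximized at a single vertex, the lower bound holds, with a constant depending on $\zeta$, for the endpoint value $\psi(\zeta^Tz_\zeta)$ when $\alpha=0$, $\beta=0$ and $\zeta$ are known.*

**Remark 3** The rate $\varepsilon_n(d)$ is the uniform rate for an unstructured function of $d$ variables (Stone 1982). For uniform covariates on a cube, the single-index assumption therefore gains at most a logarithm in this loss. Lu and Li (2016) simulate three uniform covariates with a diagonal index, and report that their curve estimates are less precise at the boundaries. For the uniform law on that cube and $r=4$, the endpoint lower bound is $n^{-4/11}$, against the univariate rate $n^{-4/9}$.

The last result shows that (A) cannot replace (B) in Theorem 2.

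**Theorem 5** (The index density condition is not sufficient) *Let $K=\{(z_1,z_2)\in\mathbf R^3\times\mathbf R^3:\|z_1\|+\|z_2\|\le1\}$. Some design satisfies (A) at every direction with $c=1/4$. Nevertheless $R_n^*(K)\gtrsim n^{-r/(2r+2)}$.*

**Remark 4** We do not determine the exact rate for bodies with $d\ge4$ that are neither curved nor polytopes, and Theorem 4(b) leaves a logarithmic gap. The results concern condition C3 and uniform risk. They do not say that spline estimators of the regression parameters behave badly.

## A Appendix

### A.1 Notations and lemmas

Every planar projection $P$ satisfies (1) in its own plane. Caps of $P$ are defined in the same way as caps of $K$.

**Lemma 1** *Let $u\in S$ and $0<\delta\le2$.*

(i) *For $t\ge1$, $C(u,t\delta)\subset z_u+t\{C(u,\delta)-z_u\}$. Also, $C(u,\delta)$ contains a ball of radius $\rho_0\delta/2$.*

(ii) *The set $\Xi(u,\delta)=\{\xi:|\xi^T(z-z')|\le\delta/2\text{ for all }z,z'\in C(u,\delta)\}$ lies in $B(0,1/\rho_0)$ and has volume $\gtrsim\delta^d/|C(u,\delta)|$. For each of its elements $\xi$,*
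$$C(u,\delta)\subset\{z\in K:\gamma_{u+\xi}(z)\le2\delta\}\subset C(u,4\delta),$$
*and every maximizer of $(u+\xi)^Tz$ over $K$ lies in $C(u,\delta)$.*

(iii) *Let $\ell$ be a chord through an interior point $y$ of $P$, with unit normal $u\in E$ such that $u^Ty\ge0$. Then the cap $C(u,\gamma_u(y))$ of $P$ has diameter $\lesssim|\ell|$.*

(iv) *Every interior point $y$ of $P$ is the midpoint of a chord. The length of such a chord is at most twice the diameter of any cap of $P$ containing $y$. In particular, it is $\lesssim s(y)$.*

**Lemma 2** *The measure (3) has total variation $\lesssim1$, is carried by $(1-h/2)P$, and satisfies $|\nu|(dy)\lesssim dy/\{hs(y)\}$. If $f(y)=a(u^Ty)+b(v^Ty)$ with $a,b\in\Psi$, then $|\int f\,d\nu-f(y_0)|\lesssim h^r$.*

**Lemma 3** (i) *If $\mu$ has a density that is at least $\delta g_\delta/W$ for every $\delta\in\mathcal D_h$, then (B) holds with parameters $h$ and a constant multiple of $W$.*

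(ii) *For $0<\delta\le1$, $\int g_\delta\lesssim\delta^{-(d-1)/2}$. For a polytope with $m$ vertices, $\int g_\delta\lesssim\log^m(2/\delta)$.*

**Lemma 4** *If $d=3$, then (6) defines a probability measure that satisfies (B) with $h=0$ and $W\lesssim1$.*

**Lemma 5** (i) *For almost every $u\in S$ there is $R<\infty$ such that $K\subset B(z_u-Ru,R)$. In that case $C(u,\delta)\subset B(z_u,\sqrt{2R\delta})$ and $|C(u,\delta)|\lesssim\delta(R\delta)^{(d-1)/2}$.*

(ii) *Let $S_R$ be the set of $u$ with $B(z_u-u/R,1/R)\subset K\subset B(z_u-Ru,R)$. The closed sets $S_1,S_2,\dots$ cover almost all round directions. If $u,v\in S_R$ and $C(u,\delta)$ meets $C(v,\delta)$, then $\|u-v\|\le2R\sqrt{2R\delta}$.*

**Lemma 6** *Let $0<h\le1$, $N\ge1$, $u_j\in S$ and $z_j\in K$. Suppose that the slabs $\{z\in K:|u_j^T(z-z_j)|<h\}$, $j=1,\dots,N$, are disjoint, and that each has $\mu$-measure at most $A\log(N+1)/(nh^{2r})$. Then $R_n(\mu)\gtrsim h^r$, with a constant that also depends on $A$. If $N=1$, the bound holds for estimating $\psi(u_1^Tz_1)$ when $\alpha=0$, $\beta=0$ and $\zeta=u_1$ are known.*

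**Remark 5** The first bound in Lemma 3(ii) is an integral form of the economic cap covering of Bárány and Larman (1988), in the version for caps of fixed depth due to Arya et al. (2017). The idea of balancing a cap against its polar is also taken from that literature (Arya et al. 2012). We include a short proof.

### A.2 Proof of Lemma 1

(i) The function $\gamma_u$ is affine, vanishes at $z_u$, and is at most 2 on $K$. Contracting $C(u,t\delta)$ towards $z_u$ by the factor $1/t$ gives the first claim. Contracting $K$ by the factor $\delta/2$ gives the second.

(ii) Boundedness follows from the ball in (i). By John's theorem, $C(u,\delta)$ lies in an ellipsoid of volume at most $d^d|C(u,\delta)|$. Replacing the cap by this ellipsoid shrinks $\Xi$ to an ellipsoid of volume $\gtrsim\delta^d/|C(u,\delta)|$.

By (i), $|\xi^T(z-z_u)|\le\frac12\max\{\delta,\gamma_u(z)\}$ for all $z\in K$. Hence
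$$\gamma_{u+\xi}(z)\ge(u+\xi)^T(z_u-z)\ge\gamma_u(z)-\tfrac12\max\{\delta,\gamma_u(z)\}.$$
This gives the second inclusion and the claim about maximizers. It also gives $(u+\xi)^T(z-z_u)\le\delta/2$ on $K$, so $\gamma_{u+\xi}(z_u)\le\delta/2$. For $z\in C(u,\delta)$ we obtain $\gamma_{u+\xi}(z)\le\delta/2+\delta+\delta/2$.

(iii) Put $\delta=\gamma_u(y)$ and $H=\max_{y'\in P}u^Ty'$. Then $\rho_0\le H\le1$ and $\delta\le H$. Contract the disc of radius $\rho_0$ about the origin towards a maximizer, by the factor $\delta/H$. The image lies in $P$ and is centred on $\ell$, so $|\ell|\ge2\rho_0\delta$. For $y'$ in the cap, the segment from $y'$ to $(1-\delta/H)y'$ meets $\ell$ and has length at most $\delta/\rho_0$. The diameter of the cap is therefore at most $|\ell|+2\delta/\rho_0\lesssim|\ell|$.

(iv) The difference between the distances from $y$ to $\partial P$ in the directions $e$ and $-e$ is continuous and odd in $e$, so it vanishes for some $e$. If $y\in C(v,\delta)$, the values of $\gamma_v$ at the ends of a chord bisected by $y$ are nonnegative and sum to at most $2\delta$. The chord thus lies in $C(v,2\delta)$, and (i) applies. For the last claim, apply (iii) to the shortest chord through $y$. □

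### A.3 Proof of Lemma 2

The bound on the total variation is clear. The claim about the support follows from $T\in P/2$.

For $q,q'\in P$, the $k$th difference with step $h$ of $t\mapsto f(q+t(q'-q))$ is $O(h^r)$. That is,
$$\Big|f(q)-\sum_{j=1}^kc_jf\big((1-jh)q+jhq'\big)\Big|\lesssim h^r.\tag{7}$$
By construction,
$$u^Tq_{i1}=u^Ty_i,\quad v^Tq_{i2}=v^Ty_i,\quad u^Tq_{i3}=u^Tq_{i2},\quad v^Tq_{i3}=v^Tq_{i1}.$$
Therefore $f(y_i)=f(q_{i1})+f(q_{i2})-f(q_{i3})$ exactly. Apply (7) first to $(y_0,0)$ and then to each $(q_{il},T)$, and take expectations. This gives $|\int f\,d\nu-f(y_0)|\lesssim h^r$.

It remains to bound the densities. Fix $i$ and let $\ell_1,\ell_2$ be the two chords through $y_i$. Put $\Lambda_1=|\ell_1|$, $\Lambda_2=|\ell_2|$ and $\Lambda_3=\max(\Lambda_1,\Lambda_2)$. The law of $q_{il}$ is a mixture of uniform laws on segments of length $\Lambda_l/2$. It gives mass $\lesssim h/\Lambda_l$ to any disc of radius $O(h)$. Since $jhT$ is uniform on a disc of radius $\asymp h$, the density of $\nu_{ijl}$ is $\lesssim1/(h\Lambda_l)$. So it suffices to show that $s\lesssim\Lambda_l$ on the support of $\nu_{ijl}$.

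For $l=1,2$, let $C_l$ be the cap with base $\ell_l$ given by Lemma 1(iii). It contains $y_i$ and $q_{il}$, and its diameter is $\lesssim\Lambda_l$.

We construct a cap $C_3$ with the same properties. If $y_i=0$, then $\Lambda_3\ge2\rho_0$ and we take $C_3=P$. Otherwise the arcs $C_1\cap\partial P$ and $C_2\cap\partial P$ both contain the point where the ray from $0$ through $y_i$ leaves $P$. Their union is an arc or all of $\partial P$. Its convex hull $C_3=\operatorname{conv}(C_1\cup C_2)$ has interior points and is therefore a cap of $P$. This cap contains $y_i$ and $q_{i3}$, and its diameter is at most $\operatorname{diam}C_1+\operatorname{diam}C_2\lesssim\Lambda_3$.

Each $C_l$ contains $y_i\in(1-h)P$, so its depth $\delta_l$ is at least $\rho_0h$. The point $(1-jh)q_{il}+jhT$ lies in the parallel cap of depth $\delta_l+2kh\lesssim\delta_l$. By Lemma 1(i) that cap has diameter $\lesssim\Lambda_l$. Lemma 1(iv) now gives $s\lesssim\Lambda_l$ at this point. □

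### A.4 Proof of Lemma 3

(i) Let $y$ be interior to $(1-h/2)P$, and let $\ell$ be a chord bisected by $y$. Orient its unit normal $u\in E$ so that $\delta_0=\gamma_u(y)$ is at most half the width of $K$ in direction $u$. Then $\rho_0h/2\le\delta_0\le1$ and $\delta_0>0$, so some $\delta\in\mathcal D_h$ lies in $[\delta_0,2\delta_0)$.

Let $A(t)$ be the $(d-1)$-dimensional volume of $K\cap\{\gamma_u=t\}$. Let $F(y')$ be the $(d-2)$-dimensional volume of the fibre of $K$ over $y'\in P$, with $F=1$ if $d=2$.

For $0\le t\le2\delta_0$, average the section at depth $t$ with a point of $K$ at depth $2\delta_0-t$. This shows that $A(t)\le2^{d-1}A(\delta_0)$. In the same way $F(y')\le2^{d-2}F(y)$ for $y'\in\ell$. Hence
$$|C(u,\delta)|\lesssim\delta A(\delta_0)\lesssim\delta|\ell|F(y).$$
The fibre over $y$ lies in $C(u,\delta)$. So the density of $\mu_E$ at $y$ is at least
$$\frac{\delta F(y)}{W|C(u,\delta)|}\gtrsim\frac1{W|\ell|}\gtrsim\frac1{Ws(y)},$$
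where the last step uses Lemma 1(iv).

(ii) The set $\{g_\delta>1/V\}$ is the union of the caps of depth $\delta$ with volume less than $V$. It lies within distance $\delta$ of $\partial K$, so its volume is $\lesssim\delta$.

Among the directions of these caps choose a maximal family $u_1,\dots,u_N$ for which the sets $u_j+\Xi(u_j,\delta)$ are disjoint. By Lemma 1(ii), $N\lesssim V/\delta^d$. For any such direction $u$, the set $u+\Xi(u,\delta)$ meets some $u_j+\Xi(u_j,\delta)$. Applying Lemma 1(ii) at a common point gives $C(u,\delta)\subset C(u_j,4\delta)$. The union therefore has volume at most $4^dNV\lesssim V^2/\delta^d$. It follows that
$$\int g_\delta=\int_0^\infty|\{g_\delta>1/V\}|\,\frac{dV}{V^2}\lesssim\int_0^\infty\min(\delta V^{-2},\delta^{-d})\,dV\lesssim\delta^{-(d-1)/2}.$$

Now let $K$ be a polytope with vertices $e_1,\dots,e_m$. Classify the directions by the integers $\lfloor\log_2\max\{1,\gamma_u(e_j)/\delta\}\rfloor$, $j=1,\dots,m$. There are $\lesssim\log^m(2/\delta)$ classes. If $u$ and $v$ are in the same class, then $\gamma_v\le2\delta+2\gamma_u$ at the vertices, and hence on $K$. Thus $C(u,\delta)\subset C(v,4\delta)$, and the same holds with $u$ and $v$ exchanged. By Lemma 1(i), each class contributes at most $16^d$ to $\int g_\delta$. □

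### A.5 Proof of Lemma 4

Put $\Gamma=(G^*/\rho)^{1/3}$.

*Integrability.* Surface area is monotone on convex bodies, so $\sigma(B(z,t))\lesssim t^2$. The Vitali covering lemma then gives $\sigma(G^*>t)\lesssim1/t$. A lemma of Schütt and Werner (1990) states that, for a convex body in $\mathbf R^3$ containing a ball of radius $\rho_0$,
$$\sigma(\rho\ge t\rho_0)\ge(1-t)^2\sigma(\partial K),\qquad0\le t\le1.$$
Hence $\sigma(1/\rho>t)\lesssim1/t$. Since $0<\Gamma\le(G^*)^{2/3}+\rho^{-2/3}$, the integral $\int\Gamma\,d\sigma$ is finite and positive.

*A bound for caps.* We show that if $z\in\partial K\cap C(u,\delta)$, $\rho(z)>0$ and $0<\delta\le2$, then
$$\delta^2/|C(u,\delta)|\lesssim\Gamma(z).\tag{8}$$
Put $V=|C(u,\delta)|$ and $D=\operatorname{diam}C(u,2\delta)$. The set $u+\Xi(u,\delta)$ lies in a fixed ball and has volume $\gtrsim\delta^3/V$. Its radial projection on $S$ therefore has area $\gtrsim\delta^3/V$. By Lemma 1(ii), the support points of these directions lie in $C(u,\delta)\subset B(z,D)$. Thus
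$$G^*(z)\gtrsim\delta^3/(VD^2).\tag{9}$$

Next, $C(u,2\delta)$ contains a disc orthogonal to $u$ with radius $\gtrsim\sqrt{\rho(z)\delta}$. If $\delta\le\rho(z)$, take the base of the cap of depth $\delta$ in direction $u$ of the inscribed ball through $z$. If $\delta>\rho(z)$, use the ball of Lemma 1(i).

The projection of $C(u,2\delta)$ along $u$ has diameter at least $\max(D-2\delta,\rho_0\delta)\gtrsim D$. It also contains the projection of the disc, so its area is $\gtrsim D\sqrt{\rho(z)\delta}$. The cap contains a segment of length $\rho_0\delta$ parallel to $u$. The volume of a convex body in $\mathbf R^3$ is at least one third of the length of such a segment times the area of the projection along it. Hence
$$8V\ge|C(u,2\delta)|\gtrsim\delta D\sqrt{\rho(z)\delta}.$$
Eliminating $D$ from (9) gives $G^*(z)\gtrsim\rho(z)\delta^6/V^3$, which is (8).

*Projections.* Let $e$ be a unit normal of $E$. For almost every interior point $y$ of $P$, the upper end $z$ of the fibre over $y$ has $\rho(z)>0$, and hence a unique outer normal $v$, with $v^Te>0$. The projection of $\Gamma\sigma$ has density at least $\Gamma(z)/(v^Te)$ at $y$. So it suffices to prove that $v^Te/|\ell|\lesssim\Gamma(z)$ for every chord $\ell$ through $y$.

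Let $e'$ be a unit vector along $\ell$, and let $u\in E$ be its unit normal with $u^Ty\ge0$. Put $\delta=\gamma_u(z)\in(0,1]$ and
$$C'=\{z'\in K:\gamma_u(z')+\gamma_v(z')\le2\delta\}.$$
The affine function $\gamma_u+\gamma_v$ equals $\delta$ at $z$, and its gradient is nonzero with norm at most 2. Therefore $C'$ is a cap that contains $z$, and its depth may be taken in $[\delta/2,2]$.

On $C'$ the linear forms given by $u$ and $v$ vary by at most $2\delta$. By Lemma 1(i) and (iii), the form given by $e'$ varies by $\lesssim|\ell|$. Since $|\det(u,v,e')|=v^Te$, we get $|C'|\lesssim\delta^2|\ell|/(v^Te)$. Applying (8) to $C'$ gives
$$v^Te/|\ell|\lesssim\delta^2/|C'|\lesssim\Gamma(z).\qquad\square$$

### A.6 Proof of Lemma 5

By Alexandrov's theorem and homogeneity, the support function of $K$ has a second-order Taylor expansion at almost every $u\in S$, with gradient $z_u$ (Schneider 2014). For such $u$ there is $R$ with
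$$\max_{z\in K}v^Tz\le v^Tz_u+R\|v-u\|^2/2=v^T(z_u-Ru)+R\qquad(v\in S).$$
This says that $K\subset B(z_u-Ru,R)$. Equivalently, $\|z-z_u\|^2\le2R\gamma_u(z)$ on $K$, and (i) follows.

The sets $S_R$ are closed by compactness, and the covering claim follows from (i). For $u,v\in S_R$, the inscribed ball at $z_v$ gives $u^Tz_u\ge u^Tz_v+\|u-v\|^2/(2R)$. Add the same inequality with $u$ and $v$ exchanged. This gives $\|u-v\|^2\le R(u-v)^T(z_u-z_v)$, so $\|u-v\|\le R\|z_u-z_v\|$. If the caps meet, then $\|z_u-z_v\|\le2\sqrt{2R\delta}$ by (i). □

### A.7 Proof of Lemma 6

Take $\alpha=0$ and $\beta=0$. The ZIP count is then a fixed randomization of a Poisson count. So the Kullback–Leibler divergence between the samples with log means $\eta$ and $\eta'$ is
$$\lesssim n\int(\eta-\eta')^2\,d\mu.\tag{10}$$
Let $\chi$ be an infinitely differentiable function that is positive on $(-1,1)$ and zero elsewhere. Put $\eta_0=0$ and $\eta_j(z)=ch^r\chi\{u_j^T(z-z_j)/h\}$. For small $c$ these functions belong to the model. Their mutual distances in supremum norm are at least $c\chi(0)h^r$. By (10), their divergences from $\eta_0$ are $\lesssim c^2A\log(N+1)$.

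Take $c$ small. Apply Fano's method if $N\ge2$ and the two-point method if $N=1$ (Tsybakov 2009, Theorems 2.5 and 2.2). In the second case both hypotheses have direction $u_1$, and their links differ at $u_1^Tz_1$. □

### A.8 Proof of Theorem 1

(a) By Lemma 5(i), $\mu(C(u,\delta))=O(\delta^{(d+1)/2})=o(\delta)$ for almost every $u$. This contradicts (A).

(b) In this part $\pi$ is the circle constant. First let $K\subset\mathbf R^3$ be smooth, with positive principal curvatures $k_1,k_2$. By Minkowski's formula for the mean width, the measure $(k_1+k_2)\sigma/(2\pi)$ has mass $2b(K)$.

Fix $u$, and let $\theta$ be the angle between $u$ and the surface normal. By the coarea formula, the image of this measure under $z\mapsto u^Tz$ has density
$$\frac1{2\pi}\int_{\partial K\cap\{u^Tz=t\}}\frac{k_1+k_2}{\sin\theta}$$
at an interior level $t$, the integral being with respect to arc length. By Meusnier's theorem, the curvature of this plane curve equals a normal curvature of $\partial K$ divided by $\sin\theta$. It is therefore at most the integrand. A closed convex curve has total curvature $2\pi$, so the density is at least 1. Dividing by the mass gives (A).

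Any compact convex subset of $\mathbf R^3$, including a planar one, is a Hausdorff limit of such bodies, and the mean width is continuous. A weak limit point of the corresponding designs is carried by $K$. By the portmanteau theorem it satisfies the required inequality for closed intervals, and hence for all intervals.

A constant that is valid in all directions is at most $1/\operatorname{diam}K$. Since $2b(K)/\operatorname{diam}K\to1$ as $K$ tends to a segment, the factor 2 is best possible.

For a polytope, Lemma 3 shows that (5) with $h=0$ is well defined and satisfies (B). Remark 1 then gives (A).

(c) Fix $R$. By Lemma 5(ii), the set $\{u\in S_R:z\in C(u,\delta)\}$ has diameter $O(\sqrt\delta)$, uniformly in $z$. It is empty unless $z$ is within distance $\delta$ of $\partial K$. By Fubini's theorem,
$$\int_{S_R}\frac{\mu(C(u,\delta))}\delta\,du=O\big(\delta^{(d-3)/2}\big)\,\mu\{z:\operatorname{dist}(z,\partial K)\le\delta\}.$$
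In both cases the right side tends to zero with $\delta$. By Fatou's lemma, $\liminf_{\delta\to0}\mu(C(u,\delta))/\delta=0$ for almost every $u\in S_R$. Now take the union over $R=1,2,\dots$. □

### A.9 Proof of Theorem 2

The loss is bounded, so we may assume that $W\log n\le nh$. By Lemma 2 and (B), each $\varphi\in\Phi$ has a version with
$$\|\varphi\|_\infty\lesssim W/h,\qquad\int|\varphi|\,d\mu\lesssim1,\qquad\int\varphi^2\,d\mu\lesssim W/h.\tag{11}$$
Let $f(z)=a(u^Tz)+b(v^Tz)$, with $a$ and $b$ in a fixed multiple of $\Psi$. Moving the argument and the two directions by at most $h^{\max(r,1)}$ changes $f$ by $O(h^r)$. So Lemma 2 and (11) give
$$\sup_K|f|\le\max_{\varphi\in\Phi}\Big|\int\varphi f\,d\mu\Big|+O(h^r).\tag{12}$$

*Stochastic error.* Let $\tau_0$ be the true parameter and $Q_n$ the empirical law of the $x_i$. Let $Z_1$ be the largest absolute difference between the sample mean and the expectation of $M\varphi I_{\{Y=l\}}$, over the triples in (4). Put
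$$Z_2=\sup_\tau\max_{l,M,\varphi}\Big|\iint M\varphi\,m_l(\cdot\,;\tau)\,d(Q_n-Q)\,d\mu\Big|,\qquad Z=Z_1+Z_2.$$
The cardinality of $\Phi$ is at most polynomial in $n$. For fixed $J$, Bernstein's inequality and (11) therefore give $EZ_1\lesssim\{W\log n/(nh)\}^{1/2}$.

The functions $x\mapsto M(x,z)m_l(x,z;\tau)$ depend in a Lipschitz way on the bounded finite-dimensional parameter $(\alpha,\beta,z,\psi(\zeta^Tz))$. Together with $\int|\varphi|\,d\mu\lesssim1$, this gives $EZ_2\lesssim n^{-1/2}$ (van der Vaart 1998, Example 19.7 and Corollary 19.35).

Criterion (4) is uniformly within $Z$ of its population version, which vanishes at $\tau_0$. With $\Delta_l=m_l(\cdot\,;\hat\tau)-m_l(\cdot\,;\tau_0)$, it follows that
$$\max_{l,M,\varphi}\Big|\iint M\varphi\,\Delta_l\,dQ\,d\mu\Big|\le2Z.\tag{13}$$

*Return to the linear predictors.* Let $f$ be either $\hat\eta-\eta$ or $w^T(\hat\alpha-\alpha)$, and let $D$ be the larger of their supremum norms. Then $\|\Delta_l\|_\infty\lesssim D$.

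We have $\lambda=2m_2/m_1$ and $1-\pi=m_1e^\lambda/\lambda$. Hence, on the compact range of $(m_1,m_2)$, both $\log\lambda$ and $\operatorname{logit}\pi$ agree with smooth functions on $\mathbf R^2$. Integrating their gradients along segments gives
$$f=\omega_1\Delta_1+\omega_2\Delta_2.$$
The continuous functions $\omega_l$ on $\mathcal X\times K$ depend continuously on $(\hat\tau,\tau_0)\in\mathcal T^2$. They therefore belong to a fixed family that is compact in supremum norm.

Let $\epsilon>0$. By compactness and the Weierstrass theorem, there is $J$ such that every $x_j\omega_l$ is within $\epsilon$ of a polynomial of degree at most $J$, with coefficients bounded in terms of $\epsilon$. Here $j=0,\dots,p-1$ and $x_0=1$. Put $f_j(z)=\int x_jf(x,z)\,dQ(x)$. By (11) and (13),
$$\max_{\varphi\in\Phi}\Big|\int\varphi f_j\,d\mu\Big|\le A_\epsilon Z+A\epsilon D,$$
where $A$ does not depend on $\epsilon$.

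Each $f_j$ has the form required in (12). Also $f$ is linear in $x$ for fixed $z$, because $x_0=1$. Since $E(xx^T)$ is nonsingular, $\|f\|_\infty\lesssim\max_j\sup_K|f_j|$. Applying this to both choices of $f$ yields
$$D\lesssim h^r+A_\epsilon Z+A\epsilon D.$$
Fix $\epsilon$, and with it $J$, so that the last term is absorbed by the left side. Taking expectations completes the proof. □

### A.10 Proof of Theorem 3

For a given $\kappa\ge1$ put $h=(\log n/n)^{1/(2r+\kappa)}$. By Theorem 2, a design that satisfies (B) with $W\lesssim h^{1-\kappa}$ has risk $\lesssim\varepsilon_n(\kappa)$.

*Upper bounds.* If $d=2$ or $K$ is a polytope, then $\sum_{\delta\in\mathcal D_0}\delta\int g_\delta<\infty$ by Lemma 3(ii). By Lemma 3(i), $\mu_0$ satisfies (B) with $W\lesssim1$. If $d=3$, Lemma 4 gives the same for $\mu_\partial$. If $d\ge4$, then
$$\sum_{\delta\in\mathcal D_h}\delta\int g_\delta\lesssim h^{-(d-3)/2},$$
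so $\mu_h$ satisfies (B) with $W\lesssim h^{1-\kappa}$ for $\kappa=(d-1)/2$.

*Lower bounds.* Suppose that $K$ contains $\gtrsim h^{-\kappa}$ disjoint slabs of the form used in Lemma 6. Under any design, at least half of them have measure $\lesssim h^\kappa=\log n/(nh^{2r})$. The logarithm of their number is $\gtrsim\log n$. Lemma 6 gives $R_n^*(K)\gtrsim\varepsilon_n(\kappa)$.

For $\kappa=1$, parallel slabs centred in $B(0,\rho_0)$ provide such a family for every $K$.

If $K$ is curved, some $S_R$ has positive measure. It contains $\gtrsim h^{-(d-1)/2}$ directions whose mutual distances exceed $2R\sqrt{2Rh}$. By Lemma 5(ii) their caps of depth $h$ are disjoint, and each contains the slab centred at its support point. This gives $\kappa=(d-1)/2$.

For the assertion in Remark 2, take $h=n^{-1/(2r+\kappa)}$ instead, and apply Lemma 6 with $N=1$ to the cap of least measure. □

### A.11 Proof of Theorem 4

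By Lemma 1(i), $\delta g_\delta\lesssim\delta^{1-d}$ for every $K$. If $\partial K$ is $C^2$, then every boundary point lies on an inscribed ball of a fixed radius, by Blaschke's rolling theorem. In that case $|C(u,\delta)|\gtrsim\delta^{(d+1)/2}$ for $\delta\le1$. By Lemma 3(i), condition (B) holds with $W\lesssim h^{1-\kappa}$, where $\kappa=d$ in general and $\kappa=(d+1)/2$ in the smooth case. The upper bounds follow as in Sect. A.10.

For the lower bound in (a), take $h=(\log n/n)^{1/(2r+\kappa)}$ and use the $\gtrsim h^{-(d-1)/2}$ disjoint caps of Sect. A.10. By Lemma 5(i), each has measure $\lesssim h^{(d+1)/2}=\log n/(nh^{2r})$. Lemma 6 applies.

For (b), let $\zeta^Tz$ be maximized at a single vertex. Then $\gamma_\zeta$ is positive at all other vertices, so $C(\zeta,h)$ has diameter $O(h)$ and measure $O(h^d)$. Apply Lemma 6 with $N=1$ and $h=n^{-1/(2r+d)}$. □

### A.12 Proof of Theorem 5

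Mix with equal weights the uniform laws on the spheres $\{\|z_1\|=1,z_2=0\}$ and $\{z_1=0,\|z_2\|=1\}$. For $u=(u_1,u_2)\in S$, the range of the index is $[-t,t]$, where $t=\max(\|u_1\|,\|u_2\|)\le1$. By Archimedes' theorem, one of the two components projects to the uniform law on this interval. This gives (A) with $c=1/4$.

Now let $\mu$ be any design and let $h\le1/8$. For unit vectors $a,b\in\mathbf R^3$ and $i=1,2$, put
$$t_i(z)=1-a^Tz_1-(1-2ih)\,b^Tz_2,\qquad\eta_i(z)=ch^r\chi\{t_i(z)/h\},$$
with $\chi$ as in Sect. A.7. For small $c$ both functions belong to the model. At $z=(3a/4,b/4)$ we have $t_i=ih/2$, so $\|\eta_1-\eta_2\|_\infty\gtrsim h^r$. On the other hand $|t_1-t_2|\le2h\|z_2\|$, so
$$|\eta_1(z)-\eta_2(z)|\lesssim h^r\|z_2\|.$$

On $K$, the function $t_i$ is a sum of four nonnegative terms:
$$t_i=(1-\|z_1\|-\|z_2\|)+(\|z_1\|-a^Tz_1)+(1-2ih)(\|z_2\|-b^Tz_2)+2ih\|z_2\|.$$
If $\eta_1(z)\ne\eta_2(z)$, then $t_i(z)\le h$ for some $i$. Hence
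$$0<\|z_2\|\le\tfrac12,\qquad\|z_1\|\ge\tfrac38,\qquad\|z_1\|-a^Tz_1\le h,\qquad\|z_2\|-b^Tz_2\le2h.$$

Let $a$ and $b$ be independent and uniform on the sphere. For fixed $z$, these inequalities have probability $\lesssim h^2/\|z_2\|$. The average of $\{\eta_1(z)-\eta_2(z)\}^2$ over $(a,b)$ is therefore $\lesssim h^{2r+2}$, uniformly in $z\in K$. So some pair $(a,b)$ satisfies $\int(\eta_1-\eta_2)^2\,d\mu\lesssim h^{2r+2}$. Take $h=n^{-1/(2r+2)}$. Then (10) is bounded, and the two-point method gives the result. □

## References

Arya, S., da Fonseca, G. D., & Mount, D. M. (2012). Polytope approximation and the Mahler volume. *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 29–42.

Arya, S., da Fonseca, G. D., & Mount, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete and Computational Geometry*, *58*, 849–870.

Bárány, I., & Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, *35*, 274–291.

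Bezdek, K., & Litvak, A. E. (2016). Packing convex bodies by cylinders. *Discrete and Computational Geometry*, *55*, 725–738.

Doerr, B., & Mayer, S. (2021). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. *Journal of Complexity*, *63*, 101521.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, *14*, 1–27.

Gaïffas, S., & Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*, *1*, 538–573.

Gardner, R. J. (1988). Relative width measures and the plank problem. *Pacific Journal of Mathematics*, *135*, 299–312.

Goldenshluger, A., & Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields*, *143*, 41–71.

Härdle, W., Hall, P., & Ichimura, H. (1993). Optimal smoothing in single-index models. *Annals of Statistics*, *21*, 157–178.

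Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. *Technometrics*, *34*, 1–14.

Lepski, O., & Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Annals of Statistics*, *42*, 1–28.

Lu, M., & Li, C.-S. (2016). Spline-based semiparametric estimation of a zero-inflated Poisson regression single-index model. *Annals of the Institute of Statistical Mathematics*, *68*, 1111–1134.

Mayer, S., Ullrich, T., & Vybíral, J. (2015). Entropy and sampling numbers of classes of ridge functions. *Constructive Approximation*, *42*, 231–264.

Pinkus, A. (2015). *Ridge functions*. Cambridge: Cambridge University Press.

Schneider, R. (2014). *Convex bodies: the Brunn–Minkowski theory* (2nd ed.). Cambridge: Cambridge University Press.

Schütt, C., & Werner, E. (1990). The convex floating body. *Mathematica Scandinavica*, *66*, 275–290.

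Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, *10*, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Wang, L., & Yang, L. (2009). Spline estimation of single-index models. *Statistica Sinica*, *19*, 765–783.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, *13*, 768–774.
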